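\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cN}{\mathcal N}
\newcommand{\tO}{\widetilde O}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\alg}{\texttt{FedSKETCH-TREE}}
\allowdisplaybreaks

\begin{document}
\title{Private Federated Learning via Sketching at the Optimal Rate,\\ in One Pass and without Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The \texttt{FedSKETCH} framework seeks low communication and privacy together by exchanging only linear sketches, which a server averages. We strengthen its main guarantee for convex and strongly convex objectives, under arbitrary data heterogeneity. At compression ratio $\omega$ and condition number $\kappa$, the number of rounds drops from $\tO(\omega\kappa)$ to $\tO(\kappa+\omega\sqrt\kappa)$. The entire transcript is differentially private, and the analysis also covers nonsmooth losses. For Lipschitz losses the algorithm reaches the optimal private excess risk, up to logarithms, with at most one gradient evaluation per sample. To our knowledge this is new even on a single machine. There, the best previous bound for $N$ samples in dimension $d\approx N$ was $\tO(N^{4/3})$ evaluations. The proof treats the combined sketching and privacy noise as the momentum refreshment of a volume-preserving dynamical system.
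\end{abstract}

\section{Introduction}
A federated learning method has to cope with narrow links, with devices whose data differ, and with data that must stay private. Haddadpour, Karimi, Li and Li~\cite{fs} proposed to handle all three with linear sketches. Sketches can be averaged without being decoded, so both directions of communication are compressed and secure aggregation applies.

Their guarantee leaves room on each front. For heterogeneous strongly convex problems it needs $\tO(\omega\kappa)$ rounds, where $\omega$ is the compression ratio. For convex problems it needs $\tO(\omega/(p\epsilon^3))$ samples on each of $p$ devices. Every local objective must be smooth. Finally, the privacy statement concerns one sketch of a vector with i.i.d.\ Gaussian entries, and not a training run on worst-case data.

The last gap is the hardest to close. Adding independent noise to fresh mini-batches loses accuracy. The known optimal-rate methods avoid this loss through smoothness of the individual losses or, in high dimension, through repeated use of the data. Whether nonsmooth losses admit the optimal private rate with a linear number of gradients is a question that goes back to Feldman, Koren and Talwar~\cite{fkt}.

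This paper makes the following contributions.
\begin{itemize}
\item We give a decoder, \texttt{TILTIX}, that turns a noisy linear sketch of a vector $u$ into a sample from $\cN(u,\theta I)$, up to negligible total variation distance.
\item We build on it a single algorithm, \alg, for homogeneous and heterogeneous data. Its full transcript is differentially private, with no appeal to subsampling or shuffling.
\item Theorem~\ref{thm:main} bounds its rounds and samples for convex and strongly convex objectives, smooth or not. Only the global population objective has to be convex.
\item Corollary~\ref{cor:lip} gives the optimal private rate for Lipschitz losses in one pass. This answers the question above, up to logarithms, in every dimension.
\end{itemize}
We do not improve the nonconvex bounds of~\cite{fs}, including those for nonconvex Polyak-\L{}ojasiewicz (PL) functions. Besides bounded variance, we assume that replacing a sample changes its gradient by a bounded amount, as is usual for worst-case privacy.

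\section{Related Work}
\noindent\textbf{Compression and Sketching:} \texttt{NEOLITHIC}~\cite{neo} combines compression with acceleration, without privacy. \texttt{CORE}~\cite{core} uses shared Gaussian sketches. Chen et al.~\cite{secagg} combine sketches, noise and secure aggregation for mean estimation. Compression with a prescribed error law is studied in~\cite{hegazy}, with applications to privacy and to Langevin dynamics. Our decoder uses two known ideas: rejection sampling from shared proposals~\cite{harsha,ft}, and the fact that Gaussian noise in a log-acceptance ratio need not bias a sampler~\cite{ceperley,yildirim}.

\medskip\noindent\textbf{Private Convex Optimization:} The optimal centralized rate is due to~\cite{bst,bftt}. It is attained in linear time for smooth losses~\cite{fkt}. For nonsmooth losses the gradient count was reduced in~\cite{afkt,kll,resque}. Federated versions appear in~\cite{lr,glzw,reshef,salgia}. Our messages follow the binary tree mechanism~\cite{dnpr,css}, which \texttt{DP-FTRL}~\cite{ftrl} applies to gradients.

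\medskip\noindent\textbf{Hamiltonian Methods:} Optimization by Hamiltonian dynamics with momentum resets is analyzed in~\cite{fu,wang}. Summing momenta of several time scales was proposed in~\cite{aggmo}. The change of variables in Lemma~\ref{lem:heat} is the argument behind Jarzynski's identity~\cite{jarz}. Our contribution is to connect these tools: a suitably weighted tree mechanism is exactly such a dynamics, and this controls the effect of its noise.

\medskip
Sections~\ref{sec:setting}--\ref{sec:alg} describe the model, the sketch and the algorithm. Section~\ref{sec:analysis} states the results, and the appendix proves them.

\medskip\noindent\textbf{Notation:} $R$ is the number of rounds, $B$ is the number of reals that a device sends and receives per round, and $\omega=d/B$. The number of samples per device is $N$. Norms are Euclidean. $\tO$ hides polylogarithmic factors in $d$, $p$, $1/\delta$ and in the quantities $K$ and $\Delta_0/\epsilon$ introduced below.

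\section{Problem Setting}\label{sec:setting}
Device $j\in[p]$ holds i.i.d.\ samples from a distribution $\mathcal D_j$, independently of the other devices. It can evaluate a measurable stochastic gradient $g_j(x,\xi)\in\R^d$ of its local objective $f_j$. The goal is
\[
\min_{x\in\R^d}\ f(x)=\frac1p\sum_{j=1}^pf_j(x).
\]
We write $g(x)=\frac1p\sum_j\E_{\xi\sim\mathcal D_j}g_j(x,\xi)$. No relation among the $\mathcal D_j$ is assumed.

All parties share public randomness. In one round, each device sends a $B$-dimensional linear sketch plus private noise, and the server broadcasts the average. The sketch matrix is the same for all devices.

\begin{definition}[Privacy]
Let $1\le q\le p$. For a fixed set $\mathcal H$ of devices, the \emph{view} consists of the public randomness, everything held or sent by devices outside $\mathcal H$, and the sum in each round of the messages from $\mathcal H$. A protocol is \emph{$(\rho,\delta,q)$-private} if the following holds whenever $|\mathcal H|\ge q$. For any two data sets that differ in one sample held in $\mathcal H$, and any event $A$,
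\[
\Pr[\mathrm{view}\in A]\le e^\rho\Pr[\mathrm{view}'\in A]+\delta .
\]
\end{definition}
For $q=1$, each device's messages are $(\rho,\delta)$-differentially private on their own, and nobody is trusted. The case $q=p$ corresponds to secure aggregation among honest devices.

\section{A Linear Sketch as a Gaussian Compression Operation}
Unbiasedness and a variance bound are not enough for our analysis, which needs the law of the compression error. Algorithm~\ref{alg:tilt} controls this law by keeping a random subset of the rows of the sketch matrix. Here $\Lambda\ge2$ is a confidence parameter.

\begin{algorithm}[H]
\caption{\texttt{TILTIX}$(u_1,\dots,u_p;\theta,m)$}\label{alg:tilt}
\begin{algorithmic}[1]
\State Draw fresh public rows $a_1,\dots,a_{8m}\sim\cN(0,I_d)$.
\State Device $j$ sends $c_{j,i}=\ip{a_i}{u_j}/\sqrt{m\theta}+\eta_{j,i}$ for all $i$, with private i.i.d.\ $\eta_{j,i}\sim\cN(0,\frac p{16\Lambda})$.
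\State The server broadcasts $c_i=\frac1p\sum_jc_{j,i}$. Lines 2 and 3 take $\lceil8m/B\rceil$ rounds.
\State Using public coins, keep row $i$ with probability $\min\{1,e^{c_i-1}\}$.
\State \textbf{Output:} $\sqrt{\theta/m}$ times the sum of the first $m$ kept rows, or $0$ if fewer are kept.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:tilt}
Let $u=\frac1p\sum_ju_j$. If
\begin{equation}\label{eq:size}
m\ge16\Lambda\max\{1,\|u\|^2/\theta\},
\end{equation}
then the output is within total variation distance $(m+1)e^{-\Lambda}$ of $\cN(u,\theta I)$.
\end{lemma}

\section{An Algorithm for Homogeneous and Heterogeneous Settings}\label{sec:alg}
We describe the algorithm for a $\mu$-strongly convex objective. The other cases reduce to this one. Let $\epsilon$ be the target accuracy and let $\Delta_0\ge\max\{\epsilon,f(x^{(0)})-f^*\}$. The constants $L,M,\sigma,C$ are those of Section~\ref{sec:assume}. Put
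\[
K=1+\frac L\mu+\frac{M^2}{\mu\epsilon},\qquad
\Lambda=c_1\ln\frac{2dK\Delta_0}{\epsilon\delta}.
\]
Let $T=2^J$ be the least power of two with $T\ge64nK/\beta$, where $n=J+1$ and $\beta=1/(66\sqrt n)$. Finally, set
\begin{gather*}
h=\frac4{T\sqrt\mu},\qquad
\Gamma=\frac{n^2d+2\Lambda}\beta,\qquad
m_\ell=\Big\lceil16\Lambda n^2\Big(2+98\,\Gamma\sqrt K\,\frac{2^\ell}T\Big)\Big\rceil,\\
\tau=\max\bigg\{1,\bigg\lceil\frac{c_0\Lambda^5}T\Big(\frac{\sigma^2}{\mu p\epsilon}+\frac{C\sqrt d}{\rho\sqrt{pq\mu\epsilon}}\Big)\bigg\rceil\bigg\}.
\end{gather*}
Here $c_0,c_1$ are sufficiently large universal constants. Then $T=\tO(K)$, $13\le n\le\Lambda$ and $\Gamma\le200\Lambda^3d$.

\begin{algorithm}[H]
\caption{\alg}\label{alg:main}
\begin{algorithmic}[1]
\State $x\gets x^{(0)}$, $\Delta\gets\Delta_0$.
\While{$\Delta>\epsilon$} \Comment{one epoch}
\State $\theta\gets\Delta/\Gamma$. Draw public $\zeta,w^0,\dots,w^J\sim\cN(0,\theta I)$ and set $x_0=x+h\zeta$.
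\For{$t=1,\dots,T$}
\State Every device sets $x_t=x_{t-1}+h(w^0+\dots+w^J)$.
\State Device $j$ computes $\hat g_{j,t}$, the mean of $g_j(x_t,\xi)$ over $\tau$ unused samples.
\If{$t<T$}
\State Let $2^\ell$ be the largest power of two dividing $t$.
\State Device $j$ forms $u_j=-(J-\ell)\,h\sum_{t-2^\ell<i\le t}\hat g_{j,i}$.
\State $w^\ell\gets\texttt{TILTIX}(u_1,\dots,u_p;\theta,m_\ell)$.
\State Redraw $w^0,\dots,w^{\ell-1}$ publicly from $\cN(0,\theta I)$.
\EndIf
\EndFor
\State $x\gets\frac1T\sum_{t=1}^Tx_t$, $\ \Delta\gets(1-\beta)\Delta$.
\EndWhile
\State \textbf{Output:} $\hat x=x$.
\end{algorithmic}
\end{algorithm}

Each sample enters at most $J$ calls of \texttt{TILTIX}, which keeps the privacy loss small. Most calls concern short blocks, whose sums are small, and so they need few rows. The tree drives the velocity of the model and not its position. The weights $J-\ell$ make that velocity a sum of $n$ momenta, the $\ell$th of which is resampled every $2^\ell$ steps (Lemma~\ref{lem:mom}). All devices query the same point, so heterogeneity needs no correction.

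\section{Convergence Analysis}\label{sec:analysis}
\subsection{Common Assumptions}\label{sec:assume}
\begin{assumption}[Convexity and gradient growth]\label{as:f}
The function $f$ is convex and attains its minimum $f^*$ at a point $x^*$. For all $x$, we have $g(x)\in\partial f(x)$ and
\[
\|g(x)\|^2\le M^2+2L\big(f(x)-f^*\big).
\]
\end{assumption}
An $L$-smooth convex function satisfies this with $M=0$. An $M$-Lipschitz convex function satisfies it with $L=0$.

\begin{assumption}[Variance and sensitivity]\label{as:g}
For all $j$ and $x$, $\E\|g_j(x,\xi)-\E g_j(x,\xi)\|^2\le\sigma^2$. Moreover, $\|g_j(x,\xi)-g_j(x,\xi')\|\le C$ for all $\xi,\xi'$.
\end{assumption}
The gradients themselves may be unbounded.

\subsection{Convergence of \alg}
\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:f} and~\ref{as:g} hold. Let $\epsilon>0$, $\rho\in(0,1]$, $\delta\in(0,1)$, $q\in[p]$ and $B\in[d]$. In each case below, \alg, with the reductions of Appendix~\ref{app:main}, is $(\rho,\delta,q)$-private and evaluates one gradient per sample. With probability at least $1-\delta$ it returns $\hat x$ with $f(\hat x)-f^*\le\epsilon$, after
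\[
R=\tO\big(K+\omega\sqrt K\big)
\]
rounds. The values of $K$ and $N$ are as follows.
\begin{itemize}
\item \textbf{Strongly convex, or convex and PL.} If $f(x)-f^*\ge\frac\mu2\operatorname{dist}(x,\arg\min f)^2$ for all $x$, then
\[
K=1+\frac L\mu+\frac{M^2}{\mu\epsilon},\qquad
N=\tO\Big(K+\frac{\sigma^2}{\mu p\epsilon}+\frac{C\sqrt d}{\rho\sqrt{pq\mu\epsilon}}\Big).
\]
\item \textbf{Convex.} If $\|x^{(0)}-x^*\|\le D$, then
\[
K=1+\frac{LD^2}\epsilon+\frac{M^2D^2}{\epsilon^2},\qquad
N=\tO\Big(K+\frac{\sigma^2D^2}{p\epsilon^2}+\frac{CD\sqrt d}{\rho\epsilon\sqrt{pq}}\Big).
\]
\end{itemize}
The privacy claim uses only the sensitivity bound $C$.
\end{theorem}
The growth condition in the first case follows from strong convexity, and also from the PL condition~\cite{kns}. For Lipschitz losses, the term $K$ in $N$ can be shared among the devices.

\begin{corollary}[Optimal private rate in one pass]\label{cor:lip}
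Let $f$ be convex, with $g(x)\in\partial f(x)$ and $\|g_j(x,\xi)\|\le G$ for all $j$, $\xi$ and $x\in\R^d$. Let $\mathcal X$ be a closed convex set of diameter $D$, and let $\epsilon\le GD$. There is a $(\rho,\delta,q)$-private sketching protocol that returns $\hat x\in\mathcal X$ with $f(\hat x)-\min_{\mathcal X}f\le\epsilon$ with probability at least $1-\delta$. It evaluates at most one gradient per sample, and
\[
N=\tO\Big(1+\frac{G^2D^2}{p\epsilon^2}+\frac{GD\sqrt d}{\rho\epsilon\sqrt{pq}}\Big),\qquad
R=\tO\Big(\frac{G^2D^2}{\epsilon^2}+\omega\frac{GD}\epsilon\Big).
\]
In particular, for $p=q=1$, at most $N$ gradient evaluations give $(\rho,\delta)$-differential privacy and excess risk
\begin{equation}\label{eq:opt}
\tO\Big(GD\Big(\frac1{\sqrt N}+\frac{\sqrt d}{\rho N}\Big)\Big).
\end{equation}
\end{corollary}

\begin{table}[h]
\centering\small
\caption{Heterogeneous convex problems. Logarithms and the constants $L,D,G,\sigma,C$ are omitted.}
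\begin{tabular}{lllll}
\toprule
Reference&Objective&Rounds $R$&Samples $N$&Private transcript\\
\midrule
\cite[Theorem 3]{fs}&smooth&$\omega/\epsilon$&$\frac\omega{p\epsilon^3}$&not shown\\[3pt]
\cite{neo}, with mini-batches&smooth&$\omega/\sqrt\epsilon$&$\frac\omega{\sqrt\epsilon}+\frac1{p\epsilon^2}$&no\\[3pt]
Theorem~\ref{thm:main}&smooth&$1/\epsilon+\omega/\sqrt\epsilon$&$\frac1\epsilon+\frac1{p\epsilon^2}+\frac{\sqrt d}{\rho\epsilon\sqrt{pq}}$&yes\\[3pt]
Corollary~\ref{cor:lip}&Lipschitz&$1/\epsilon^2+\omega/\epsilon$&$1+\frac1{p\epsilon^2}+\frac{\sqrt d}{\rho\epsilon\sqrt{pq}}$&yes\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Comparison with Prior Methods}
\noindent\textbf{Comparison with~\cite{fs} and~\cite{neo}.} For smooth objectives we replace the $\tO(\omega K)$ rounds of~\cite[Theorem 3]{fs} by $\tO(K+\omega\sqrt K)$. We also remove a factor $\omega K$ from the statistical term of $N$. Once $\omega\ge\sqrt K$, our round count matches that of the non-private \texttt{NEOLITHIC}, up to logarithms. For smaller $\omega$ that method uses fewer rounds. The homogeneous bounds of~\cite[Theorem 2]{fs} divide $\omega$ by the number of devices. That step treats the devices' sketching errors as independent, which they are not when one common sketch is averaged. We therefore compare with the heterogeneous bounds.

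\medskip\noindent\textbf{Comparison with centralized private methods.} For the usual small values of $\delta$, the rate~\eqref{eq:opt} is optimal up to logarithms whenever it is below $GD$~\cite{bst,bftt}. The best gradient count we know for reaching it without smoothness is that of Carmon et al.~\cite{resque},
\[
\tO\Big(\min\Big\{N,\frac{N^2\rho^2}d\Big\}+\min\Big\{\frac{(Nd)^{2/3}}\rho,\ N^{4/3}\rho^{1/3}\Big\}\Big).
\]
For constant $\rho$, this is nearly linear when $d\le\sqrt N$ and equals $\tO(N^{4/3})$ at $d=N$. Our count is at most $N$ for every $d$. \texttt{DP-FTRL}~\cite{ftrl} also takes one pass, but its excess risk bound is of order $d^{1/4}/\sqrt{\rho N}$. The lower bounds of Menart and Nikolov~\cite{menart} concern oracles that privatize each mini-batch separately. They do not apply here, because our messages sum gradients over many adaptively chosen points.

\medskip\noindent\textbf{Comparison with private federated methods.} For $q=p$, Corollary~\ref{cor:lip} attains the rate of a trusted curator holding all $pN$ samples. For $q=1$ it attains the optimal untrusted-server rate identified in~\cite{lr}. Gao et al.~\cite{glzw} reach the latter rate on heterogeneous data with superlinear gradient complexity. Reshef and Levy~\cite{reshef} obtain linear complexity when every individual loss is smooth. Both exchange full vectors.

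\section{Conclusion}
For convex problems, averaging linear sketches is compatible with worst-case privacy, the optimal excess risk and a single pass over the data. Smoothness is not required. We have not optimized the logarithmic factors, and we report no experiments. It remains open whether the additive $K$ in the round count can be reduced, and whether the method helps for nonconvex objectives.

\appendix
\bigskip\noindent\textbf{\LARGE Appendix}

\paragraph{Notation.} Within an epoch, put $\hat g_t=\frac1p\sum_j\hat g_{j,t}$, $g_t=g(x_t)$ and $b_t=\hat g_t-g_t$. For an interval $I$ of steps, put $\hat g(I)=\sum_{i\in I}\hat g_i$. We use the standard bounds $\Pr[\chi^2_k>2k+3\Lambda]\le e^{-\Lambda}$ and $\Pr[\chi_k^2>2k]\le e^{-k/8}$, together with the following Bernstein inequality.

\begin{fact}[{\cite[Theorem 3.4]{pinelis}}]\label{fact}
Consider a martingale in a Euclidean space, started at $0$. Suppose that almost surely its increments have norm at most $c$ and their conditional second moments sum to at most $V$. Then, with probability at least $1-2e^{-\Lambda}$, its norm never exceeds $\sqrt{2V\Lambda}+c\Lambda$.
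\end{fact}

\section{Results for an Ideal Epoch}\label{app:ideal}
In this section $f$ is $\mu$-strongly convex. We fix an epoch whose input satisfies $f(x)-f^*\le\Delta$, where $\Delta\ge\epsilon$. In the \emph{ideal epoch}, every call of \texttt{TILTIX} returns $u+z$, with a fresh $z\sim\cN(0,\theta I)$.

For each multiple $r$ of $2^\ell$ with $0\le r<T$, let $z_r^\ell$ be the Gaussian vector put into the register $w^\ell$ at time $r$. The value written at that time is
\begin{equation}\label{eq:reg}
\begin{cases}
z_r^\ell-(J-\ell)h\,\hat g\big((r-2^\ell,r]\big),&r/2^\ell\text{ odd},\\
z_r^\ell,&r/2^\ell\text{ even}.
\end{cases}
\end{equation}
The vectors $\zeta$ and $z_r^\ell$ are i.i.d.\ $\cN(0,\theta I)$ and independent of the samples.

Define momenta $y_t^0,\dots,y_t^J$ by $y_0^\ell=z_0^\ell$ and, for $1\le t\le T$,
\begin{equation}\label{eq:mom}
\tilde y_t^\ell=y_{t-1}^\ell-h\hat g_t,\qquad
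y_t^\ell=\begin{cases}z_t^\ell,&2^\ell\mid t\text{ and }t<T\quad\text{(a \emph{refresh})},\\ \tilde y_t^\ell,&\text{otherwise}.\end{cases}
\end{equation}
The top momentum $y^J$ is never refreshed. Let $v_t=\sum_{\ell=0}^Jy_t^\ell$.

\begin{lemma}\label{lem:mom}
For $1\le t\le T$, we have $x_t=x_{t-1}+hv_{t-1}$.
\end{lemma}
\begin{proof}
Fix $0\le t<T$ and let $t_\ell=2^\ell\lfloor t/2^\ell\rfloor$, so that $t_0=t$ and $t_J=0$. By~\eqref{eq:mom}, $y_t^\ell=z^\ell_{t_\ell}-h\hat g((t_\ell,t])$. The interval $(t_\ell,t]$ is the disjoint union of the intervals $(t_{i+1},t_i]$ with $i<\ell$. Hence
\[
v_t=\sum_{\ell=0}^Jz^\ell_{t_\ell}-h\sum_{i=0}^{J-1}(J-i)\,\hat g\big((t_{i+1},t_i]\big).
\]
The interval $(t_{i+1},t_i]$ equals $(t_i-2^i,t_i]$ if $t_i/2^i$ is odd, and is empty otherwise. By~\eqref{eq:reg}, $v_t$ is the sum of the registers after step $t$.
\end{proof}

Define the gap, the kinetic energy and the total energy by
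\[
F_t=f(x_t)-f^*,\qquad H_t=\tfrac12\sum_\ell\|y_t^\ell\|^2,\qquad E_t=F_t+H_t.
\]
Then $\frac\mu2\|x_t-x^*\|^2\le F_t$ and $\|v_t\|^2\le2nH_t$. The energy added by refreshes up to time $t$ is
\[
Q_t=\frac12\sum_{\text{refreshes }(r,\ell),\ 1\le r\le t}\big(\|z_r^\ell\|^2-\|\tilde y_r^\ell\|^2\big).
\]
An epoch has about $2T$ refreshes, and each brings in a vector of energy about $\theta d/2$. The next lemma, which is the key step, shows that the discarded momenta carry almost all of this energy away again.

\begin{lemma}\label{lem:heat}
For each $t$, with probability at least $1-e^{-\Lambda}$, we have $Q_t\le\beta E_t+\beta\Delta$.
\end{lemma}
\begin{proof}
Condition on all samples. Each $\hat g_i$ is then a fixed measurable function of $x_i$. Consider the map
\[
\Phi:\ \big(x_0,y_0,(z_r^\ell)\big)\longmapsto\big(x_t,y_t,(\tilde y_r^\ell)\big),
\]
where $(r,\ell)$ runs over the refreshes with $1\le r\le t$. By Lemma~\ref{lem:mom} and~\eqref{eq:mom}, $\Phi$ is a composition of three kinds of maps:
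\begin{itemize}
\item adding to the position a function of the momenta;
\item adding to the momenta a function of the position;
\item swapping a momentum with the coordinate block that holds $z_r^\ell$.
\end{itemize}
Each is a bijection that preserves Lebesgue measure, by Fubini's theorem. So the same is true of $\Phi$.

Let $\phi$ be the density of $\cN(0,\theta I)$, and let $\pi$ be the density of $(x_0,y_0)\sim\cN(x,h^2\theta I)\otimes\cN(0,\theta I)^{\otimes n}$. Let $\psi$ be the density of $\cN(x^*,\frac\theta{\beta\mu}I)\otimes\cN(0,\frac\theta\beta I)^{\otimes n}$. Since $e^{Q_t/\theta}=\prod\phi(\tilde y_r^\ell)/\phi(z_r^\ell)$,
\[
\E\Big[\frac{\psi(x_t,y_t)}{\pi(x_0,y_0)}\,e^{Q_t/\theta}\Big]
=\int(\psi\otimes\phi\otimes\dots\otimes\phi)\circ\Phi=1 .
\]
By Markov's inequality, $Q_t/\theta\le\Lambda+\ln\big(\pi(x_0,y_0)/\psi(x_t,y_t)\big)$ with probability at least $1-e^{-\Lambda}$. Bounding $\pi$ by its maximum and using strong convexity,
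\[
\ln\frac{\pi(x_0,y_0)}{\psi(x_t,y_t)}
\le\frac{\beta E_t}\theta+\frac d2\Big((n+1)\ln\frac1\beta+\ln\frac1{\mu h^2}\Big)
\le\frac{\beta E_t}\theta+n^2d .
\]
The last step uses $\ln(1/\beta)\le n$ and $\ln(T^2/16)\le2n$. Finally, $\theta(n^2d+\Lambda)\le\beta\Delta$.
\end{proof}

The next lemma controls the sampling noise.

\begin{lemma}\label{lem:noise}
With probability at least $1-O(T)e^{-\Lambda}$, all of the following hold.
\begin{enumerate}
\item[(a)] $\|h\sum_{t\in I}b_t\|\le\sqrt{\Delta|I|/T}+\sqrt\theta$ for every dyadic interval $I\subseteq(0,T]$.
\item[(b)] $-h\sum_{i\le t}\ip{b_i}{v_{i-1}}\mathbf 1\{E_{i-1}\le2\Delta\}\le\beta\Delta$ for every $t\le T$.
\item[(c)] $-\frac1T\sum_{t\le T}\ip{b_t}{x_t-x^*}\mathbf 1\{F_t\le2\Delta\}\le\beta\Delta$.
\item[(d)] $nh^2\sum_{t\le T}\|b_t\|^2\le\beta\Delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Reveal the Gaussian vectors first, and then the $N_0=p\tau T$ samples one at a time, in order of use. The quantities $x_t,v_{t-1},E_{t-1}$ are known before the samples of step $t$.

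The vector $hb_t$ is a sum of $p\tau$ martingale increments. Each has norm at most $c=4C/(N_0\sqrt\mu)$ and conditional second moment at most $V/N_0$, where $V=16\sigma^2/(\mu N_0)$. Put $\gamma=8/(\sqrt{c_0}\Lambda^2)$. The choice of $\tau$, together with $q\le p$, $\rho\le1$ and $\epsilon\le\Delta$, gives
\[
\sqrt{2V\Lambda}\le\gamma\sqrt\Delta,\qquad c\Lambda\le\gamma\sqrt{\Delta/d}.
\]
Recall that $n\le\Lambda$ and $\Gamma\le200\Lambda^3d$. For large $c_0$ we therefore have
\[
\gamma\le1,\qquad\gamma^2\Delta/d\le\theta,\qquad4\gamma\sqrt n\le\beta,\qquad8n\Lambda\gamma^2\le\beta .
\]

Apply Fact~\ref{fact} to each of the fewer than $2T$ dyadic intervals. This gives
\begin{equation}\label{eq:block}
\Big\|h\sum_{t\in I}b_t\Big\|\le\gamma\sqrt\Delta\Big(\sqrt{|I|/T}+1/\sqrt d\Big),
\end{equation}
and (a) follows.

In (b), the increments are paired with predictable vectors of norm at most $2\sqrt{n\Delta}$. Fact~\ref{fact} bounds the sums by $4\gamma\sqrt n\,\Delta\le\beta\Delta$. In (c) we have $1/T=h\sqrt\mu/4$, so the predictable vectors have norm at most $\sqrt\Delta/2$. The resulting bound is $\gamma\Delta\le\beta\Delta$.

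For (d), let $Y_t=\min\{\|hb_t\|^2,4\gamma^2\Delta\}$. On the event~\eqref{eq:block}, $Y_t=\|hb_t\|^2$ for all $t$. The conditional means of the $Y_t$ sum to at most $V\le\gamma^2\Delta$, and their conditional variances sum to at most $4\gamma^4\Delta^2$. Fact~\ref{fact} gives $\sum_tY_t\le(1+\sqrt{8\Lambda}+4\Lambda)\gamma^2\Delta\le8\Lambda\gamma^2\Delta$.
\end{proof}

\begin{lemma}[Main result for one epoch]\label{lem:epoch}
With probability at least $1-O(T)e^{-\Lambda}$, the output of the ideal epoch has gap at most $(1-\beta)\Delta$, and every call of \texttt{TILTIX} in it satisfies~\eqref{eq:size}.
\end{lemma}
\begin{proof}
Work on the events of Lemma~\ref{lem:heat} for all $t$, the event of Lemma~\ref{lem:noise}, and the event
\begin{equation}\label{eq:init}
\tfrac12\|\zeta\|^2+H_0\le\theta\big((n+1)d+\tfrac32\Lambda\big)\le\beta\Delta .
\end{equation}
The last one fails with probability at most $e^{-\Lambda}$.

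\emph{The energy stays bounded.} Convexity gives $F_t\le F_{t-1}+h\ip{g_t}{v_{t-1}}$. By~\eqref{eq:mom},
\[
H_t=H_{t-1}-h\ip{\hat g_t}{v_{t-1}}+\tfrac12nh^2\|\hat g_t\|^2+Q_t-Q_{t-1}.
\]
Also $F_0\le\Delta+h\ip{g_0}\zeta\le\Delta+\frac12h^2\|g_0\|^2+\frac12\|\zeta\|^2$. Summing, and using~\eqref{eq:init},
\begin{equation}\label{eq:energy}
E_t\le(1+\beta)\Delta+Q_t-h\sum_{i=1}^t\ip{b_i}{v_{i-1}}+nh^2\sum_{i=1}^t\|b_i\|^2+nh^2\sum_{i=0}^t\|g_i\|^2 .
\end{equation}
Let $\bar E_t=\max_{i\le t}E_i$. Assumption~\ref{as:f} and $\epsilon\le\Delta$ give
\begin{equation}\label{eq:grad}
\|g_i\|^2\le K\mu(\Delta+2F_i).
\end{equation}
Since $nh^2(T+1)\le32n/(\mu T)\le\beta/(2K\mu)$, the last term of~\eqref{eq:energy} is at most $\beta\Delta+\beta\bar E_t$.

Suppose inductively that $E_i\le2\Delta$ for all $i<t$. Then the indicators in Lemma~\ref{lem:noise}(b) equal $1$ up to step $t$. Applying~\eqref{eq:energy} at every time up to $t$ yields $\bar E_t\le(1+5\beta)\Delta+2\beta\bar E_t$. As $\beta\le1/16$, this implies $\bar E_t\le(1+8\beta)\Delta\le2\Delta$. The induction closes, and
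\[
\bar E:=\bar E_T\le(1+8\beta)\Delta\le2\Delta .
\]

\emph{The average gap contracts.} Let $W_t=\ip{x_t-x^*}{y_t^J}$. Then $|W_t|\le E_t/\sqrt\mu$. Because $y^J$ is never refreshed,
\[
W_t-W_{t-1}=h\ip{v_{t-1}}{y^J_{t-1}}-h\ip{x_t-x^*}{\hat g_t}
\le2\sqrt n\,hH_{t-1}-hF_t-h\ip{x_t-x^*}{b_t}.
\]
Let $\bar F=\frac1T\sum_{t=1}^TF_t$. From $H_0\le\beta\Delta$ and $0\le H_t\le\bar E-F_t$ we get $\frac1T\sum_{t=1}^TH_{t-1}\le\beta\Delta+\bar E-\bar F$. Sum the last display over $t$, divide by $hT=4/\sqrt\mu$, and use Lemma~\ref{lem:noise}(c):
\[
\bar F\le\tfrac12\bar E+2\sqrt n\,(\beta\Delta+\bar E-\bar F)+\beta\Delta .
\]
Since $\frac1{2(1+2\sqrt n)}\ge\frac1{6\sqrt n}=11\beta$, it follows that
\[
\bar F\le(1-11\beta)\bar E+\beta\Delta\le(1-\beta)\Delta .
\]
By convexity, the gap of the averaged iterate is at most $\bar F$.

\emph{The sketches are large enough.} Let $I=(r,t]$ be the interval of a call. On one hand, $h\hat g(I)=y_r^J-y_t^J$ has norm at most $4\sqrt\Delta$. On the other hand, \eqref{eq:grad} gives $h\|g_i\|\le9\sqrt{K\Delta}/T$. With Lemma~\ref{lem:noise}(a) and $\min\{a,b\}\le\sqrt{ab}$,
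\[
\|h\hat g(I)\|\le\min\Big\{4\sqrt\Delta,\ 9\sqrt{K\Delta}\,\frac{|I|}T\Big\}+\sqrt{\frac{\Delta|I|}T}+\sqrt\theta
\le7\sqrt{\frac{\Delta\sqrt K\,|I|}T}+\sqrt\theta .
\]
The call has $u=-(J-\ell)h\hat g(I)$ and $|I|=2^\ell$. Hence $\|u\|^2/\theta\le n^2(2+98\Gamma\sqrt K\,2^\ell/T)$, and~\eqref{eq:size} holds for $m_\ell$.
\end{proof}

\section{Proof of Main Theorems}\label{app:main}
\subsection{Proof of Lemma~\ref{lem:tilt}}
The averaged noise in $c_i$ has variance $1/(16\Lambda)$. So $c_i=\ip s{X_i}$, where $X_i\sim\cN(0,I_{d+1})$ has $a_i$ as its first $d$ coordinates, and
\[
s=\big(u/\sqrt{m\theta},\ 1/\sqrt{16\Lambda}\big),\qquad\|s\|^2\le1/(8\Lambda).
\]
Let $\varphi$ be the standard Gaussian density on $\R^{d+1}$. The sub-probability density of a kept vector is
\[
\varphi(X)\min\{1,e^{\ip sX-1}\}=e^{\|s\|^2/2-1}\,\varphi(X-s)\min\{1,e^{1-\ip sX}\}.
\]
Under $\cN(s,I)$, the last factor differs from $1$ with probability
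\[
\Pr[\ip sX>1]\le\exp\Big(-\frac{(1-\|s\|^2)^2}{2\|s\|^2}\Big)\le e^{-\Lambda}.
\]
Thus a kept row is within total variation distance $e^{-\Lambda}$ of $\cN(u/\sqrt{m\theta},I_d)$. Moreover, each row is kept with probability at least $e^{-1}(1-e^{-\Lambda})\ge1/4$.

Extend the sequence of rows indefinitely. The kept rows are i.i.d., so $\sqrt{\theta/m}$ times the sum of the first $m$ of them is within distance $me^{-\Lambda}$ of $\cN(u,\theta I)$. By Chernoff's bound, these $m$ rows occur among the first $8m$ except with probability $e^{-m/4}\le e^{-\Lambda}$.\qed

\subsection{Proof of Theorem~\ref{thm:main}}
We first treat $\mu$-strongly convex $f$, and then reduce the other cases to it.

\paragraph{Cost.} There are at most $1+\beta^{-1}\ln(\Delta_0/\epsilon)=\tO(1)$ epochs. Each uses $T\tau$ samples per device, which gives the bound on $N$. An epoch makes $T/2^{\ell+1}$ calls at level $\ell<J$. Its total number of rows is therefore
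\[
\sum_{\ell<J}\frac T{2^{\ell+1}}\,8m_\ell=O\big(\Lambda n^2(T+n\Gamma\sqrt K)\big)=\tO(K+d\sqrt K).
\]
A call takes $\lceil8m_\ell/B\rceil$ rounds, so $R=\tO(K+d\sqrt K/B)$.

\paragraph{Accuracy.} Consider an epoch whose input has gap at most $\Delta$. Run it together with an ideal epoch, on the same samples and the same publicly drawn $\zeta$ and registers. At each call where the two runs agree so far and~\eqref{eq:size} holds, couple the two outputs maximally. By Lemmas~\ref{lem:tilt} and~\ref{lem:epoch}, the real output has gap at most $(1-\beta)\Delta$, except with probability
\[
\Big(O(T)+\sum_{\text{calls}}(m_\ell+1)\Big)e^{-\Lambda}.
\]
Summed over all epochs, this is $O(dK\Lambda^{O(1)})e^{-\Lambda}$, which is at most $\delta$ for large $c_1$. On the complementary event, the final gap is at most $\epsilon$.

\paragraph{Privacy.} Fix $\mathcal H$ and two data sets that differ in one sample of a device $j\in\mathcal H$. Reveal the view in chronological order. Every query point is a function of the earlier part of the view. The changed sample is used in one step of one epoch, so it enters at most one call per level. Given the earlier view, all other parts of the view have the same conditional law under both data sets.

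Consider one of the at most $J$ affected calls. The two values of $u_j$ differ by a vector $e$ with $\|e\|\le nhC/\tau$. This vector is determined before the call's $8m\times d$ row matrix $A$ is drawn. Given $A$, the sum of the messages from $\mathcal H$ is Gaussian with covariance $\varsigma^2I$, where $\varsigma^2\ge pq/(16\Lambda)$. Its two means differ by $Ae/\sqrt{m\theta}$.

Under the first data set, the log-likelihood ratio of the view is therefore
\[
\sum_i\Big(\frac{\nu_i^2}2+\nu_iZ_i\Big),\qquad\nu_i=\frac{\|Ae\|}{\varsigma\sqrt{m\theta}}\ \text{ in the $i$th affected call},
\]
where $Z_i$ is standard normal given the past and that call's matrix. Now $\|Ae\|^2\sim\|e\|^2\chi^2_{8m}$, so $\|Ae\|^2\le16m\|e\|^2$ except with probability $e^{-m}\le e^{-\Lambda}$. In that case
\[
\nu_i^2\le\nu^2:=\frac{256\Lambda n^2h^2C^2}{\tau^2\theta pq}.
\]
Substituting $h$, $\tau$ and $\theta\ge\epsilon/(200\Lambda^3d)$ gives $J\nu^2=O(\rho^2/(c_0^2\Lambda^3))\le\rho^2/(8\Lambda)$.

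The sum $\sum_i\nu_i\mathbf 1\{\nu_i\le\nu\}Z_i$ is sub-Gaussian with variance proxy $J\nu^2$. Hence, except with probability $(J+1)e^{-\Lambda}\le\delta$, the log-likelihood ratio is at most
\[
J\nu^2/2+\sqrt{2J\nu^2\Lambda}\le\rho .
\]
This implies $(\rho,\delta,q)$-privacy.

\paragraph{Convex objectives.} Let $\lambda=\epsilon/D^2$ and $f_\lambda(x)=f(x)+\frac\lambda2\|x-x^{(0)}\|^2$. Adding $\lambda(x-x^{(0)})$ to each $g_j$ changes neither $\sigma$ nor $C$. We have $f^*\le f_\lambda^*\le f^*+\epsilon/2$, and
\begin{align*}
\|g(x)+\lambda(x-x^{(0)})\|^2&\le2M^2+4(L+\lambda)\big(f_\lambda(x)-f^*\big)\\
&\le2M^2+2(L+\lambda)\epsilon+4(L+\lambda)\big(f_\lambda(x)-f_\lambda^*\big).
\end{align*}
So $f_\lambda$ satisfies Assumption~\ref{as:f}, and its parameter $K$ at accuracy $\epsilon/2$ is $O(1+LD^2/\epsilon+M^2D^2/\epsilon^2)$. The initial gap $a=f(x^{(0)})-f^*$ obeys $a^2\le\|g(x^{(0)})\|^2D^2\le(M^2+2La)D^2$. We may thus take $\Delta_0=\epsilon+MD+2LD^2$. Minimizing the $\lambda$-strongly convex function $f_\lambda$ to accuracy $\epsilon/2$ proves the convex case.

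\paragraph{Quadratic growth.} A point of gap at most $\Delta$ lies within distance $D=\sqrt{2\Delta/\mu}$ of a minimizer. Apply the convex case with this $D$ and accuracy $\Delta/2$, and repeat on fresh samples until $\Delta\le\epsilon$. Split $\delta$ evenly among the $\lceil\log_2(\Delta_0/\epsilon)\rceil$ stages. Each stage has $\Delta>\epsilon$, so it meets the bounds stated in the first case. A changed sample affects the conditional law of only one stage, so privacy is preserved.\qed

\subsection{Proof of Corollary~\ref{cor:lip}}
Start from a point of $\mathcal X$, and let $\tilde f=f+G\operatorname{dist}(\cdot,\mathcal X)$. The function $f$ is $G$-Lipschitz, so $f(\Pi_{\mathcal X}x)\le\tilde f(x)$ and $\min\tilde f=\min_{\mathcal X}f$. It is therefore enough to minimize $\tilde f$ and project the result onto $\mathcal X$.

Attach to each oracle call an independent coin $\chi\sim\mathrm{Bernoulli}(1/p)$, and use
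\[
\tilde g_j\big(x,(\chi,\xi)\big)=p\chi\,g_j(x,\xi)+G\,\frac{x-\Pi_{\mathcal X}x}{\|x-\Pi_{\mathcal X}x\|},
\]
where the last term is $0$ on $\mathcal X$. Assumptions~\ref{as:f} and~\ref{as:g} hold for $\tilde f$ with $L=0$, $M=2G$, $\sigma^2=pG^2$ and $C=2pG$. The convex case of Theorem~\ref{thm:main}, with $\delta/2$ in place of $\delta$, gives the stated $R$ and uses
\[
N'=\tO\Big(\frac{G^2D^2}{\epsilon^2}+\frac{pGD\sqrt d}{\rho\epsilon\sqrt{pq}}\Big)
\]
oracle calls per device.

A call reads a sample only when $\chi=1$. By Chernoff's bound, with probability at least $1-\delta/2$ no device needs more than $N=\lceil2N'/p+3\ln(2p/\delta)\rceil$ samples. A device that runs out uses $0$ in place of $g_j$. For every fixed outcome of the coins, one sample affects at most one oracle call, and changes it by at most $C$. The privacy proof thus applies unchanged. Solving for $\epsilon$ when $p=q=1$ gives~\eqref{eq:opt}.\qed

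\end{document}
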